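# DriftSurf: A Short Proof of Risk-competitiveness, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing concept drift should discard its model when the distribution changes and keep it otherwise. The main theorem of Tahmasbi, Jothimurugesan, Tirthapura and Gibbons (arXiv:2003.06508) states that their algorithm DriftSurf is $7/4^{1-\alpha}$-risk-competitive with an oracle that knows the drift times. We show that this theorem is false under its printed hypotheses, because the estimate of false switches on which it rests can fail. We then give a short proof of a corrected theorem, valid for arbitrary false-switch probabilities. Whenever the original estimate holds, we recover the whole original conclusion, with ratio $\frac54 2^{\alpha}$, without the logarithmic waiting term, and for all time steps at once. With no estimate at all, we obtain the same conclusion over a finite horizon. The proof follows a single model through its life.

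## 1 Introduction

When the distribution behind a data stream changes, a model trained on the whole stream becomes stale. The natural benchmark is an oracle, called Aware, that restarts training at every drift. An algorithm without this knowledge must restart soon after a real drift and rarely at other times.

DriftSurf [9] treats an alarm from its drift detector as the start of a trial. It trains a new model for $r$ time steps and adopts it only if it beats the old one. The main theorem of [9], Lemma 5 there, says that with high probability the resulting sub-optimality is within a constant factor of the guarantee for Aware.

There are two difficulties with the proof. The first is its complexity. It looks back from each time $t$ and bounds the age of whichever model is then in use. This takes a split time window, two applications of Weierstrass's inequality and two integral comparisons, and it is combined with a tail bound for sums of geometric variables. The second is that it relies on the assertion [9, Lemma 3] that, absent drift, a model of age $\beta$ loses a trial with probability at most $be^{-\beta/r}$. That assertion is false in general.

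Our contribution addresses both.

**A short proof (Theorem 1).** We look forward from the first model adopted after the drift. This model is born early, by Markov's inequality. It is never replaced, by a union bound over its ages. It therefore trains on almost all the data that Aware sees.

**A counterexample (Theorem 2).** There is a one-dimensional quadratic problem that meets every hypothesis of [9], on which DriftSurf is not risk-competitive for any constant.

Thus we do not prove the theorem exactly as printed, and no such proof exists. We keep the base-learner guarantee that [9] imports from earlier work, and prove a stronger conclusion whenever the false-switch probabilities sum to at most $br$. This condition is weaker than the estimate used in [9].

## 2 Related Work

Methods for concept drift are surveyed in [4]. Among them, the paired learners of [1] also set a long-lived model against a recent one. The closest work to ours is [9], from which we take the algorithm, the notion of risk-competitiveness and the division of the recovery time into stable and reactive steps. A later conference version appeared as [10]. We have not examined its proofs, and both our comparison and our counterexample refer to the arXiv text.

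The balance between statistical and optimization error comes from [2]. It was developed for growing samples in [3] and for streams in [7], which introduced the base learner STRSAGA. Our Lemma 2 is essentially Theorem 3 of [3], and we include its proof. Our Lemma 3 uses the exponent $p/2$ that [9] chose in Janson's bound [6], placed in a standard nonnegative supermartingale argument [11].

Finally, the obstacle behind our counterexample is familiar in change detection. Keeping the total false-alarm probability small forces the detection delay to grow with time [5, 8], whereas a DriftSurf trial has fixed length. Our proofs do not use these lower bounds.

## 3 Model and Preliminaries

At each time step $t$, a batch $X_t$ of $m$ independent points arrives. Write $S_{s,t}=X_s\cup\dots\cup X_{t-1}$ and $n_{s,t}=m(t-s)$. Fix a drift time $t_d$ and a horizon $\tau\le\infty$ no later than the next drift. All points arriving in steps $t_d\le t<\tau$ have the same distribution $I$.

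A model $w\in\mathcal F\subseteq\mathbb R^d$ has loss $f_x(w)$ on a point $x$, continuous in $w$. Its expected risk is $R_I(w)$ and its empirical risk on a sample $S$ is $R_S(w)$. The risks below are taken to be integrable. Put
$$R_S^*=\min_{w\in\mathcal F}R_S(w),\qquad \mathrm{SUBOPT}_S(w)=R_S(w)-R_S^*.$$
As in [9], a sample $S$ of $n$ points from $I$ satisfies
$$\mathbb E\sup_{w\in\mathcal F}|R_I(w)-R_S(w)|\le \tfrac12 H(n),\qquad H(n)=hn^{-\alpha},\quad \tfrac12\le\alpha\le1. \tag{1}$$

Let $w_{s,t}$ be the output of the base learner, run on $S_{s,t}$ with its own independent randomness. We say that this model is *born* at $s$ and has *age* $t-s$. For fixed $t_d\le s<t<\tau$ we assume
$$\mathbb E\,\mathrm{SUBOPT}_{S_{s,t}}(w_{s,t})\le(1+o(1))H(n_{s,t}), \tag{2}$$
where $o(1)$ vanishes as the sample size grows. This is the guarantee that [9] quotes from [7, Lemma 3], and for $s=t_d$ it is the benchmark set by Aware. We treat it as a hypothesis on the learner, for a reason given at the end of Appendix B.

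## 4 DriftSurf: The Stable and Reactive States

DriftSurf keeps a *predictive model* $w$ and trains every live model on each new batch. It starts in the stable state.

**Stable state.** We call a step $s$ that begins in this state a *test*. The test raises an *alarm* if
$$R_{X_s}(w)>R_b+\delta\qquad\text{or}\qquad R_{X_s}(w)>R_{X_s}(w'')+\delta'.$$
Here $R_b$ is the lowest batch risk observed for the predictive model, and $w''$ is an auxiliary model restarted on each return to the stable state. Otherwise the test is *silent*. Step 1 is silent by convention.

**Reactive state.** An alarm at step $s$ opens a reactive state, which occupies steps $s,\dots,s+r-1$, and a model $w'$ is born at $s$. At the end, with $T=S_{s,s+r}$, DriftSurf *switches* its predictive model to $w'$ if $R_T(w')<R_T(w)$. In either case it returns to the stable state.

During a reactive state DriftSurf may also predict with $w'$. This has no effect on which model it keeps.

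## 5 Analysis of DriftSurf

The theorem of [9] has a probability on the outside and an expectation on the inside. Its proof takes the probability over the birth time $t_e$ of the current predictive model, and then substitutes $t_e$ into an expectation bound for a fixed segment. We write this out. For fixed $s<t$, let
$$\Phi(s,t)=\mathbb E\,\mathrm{SUBOPT}_{S_{t_d,t}}(w_{s,t}).$$

**Definition 1.** The predictive model is *$c$-risk-competitive* with Aware at time $t$ if $\Phi(t_e,t)\le c(1+o(1))H(n_{t_d,t})$.

Corollary 2 treats the other natural reading, in which the expectation is over the actual run.

The *recovered model* is the first model born at or after $t_d$ that becomes predictive. Let $\sigma$ be its birth time. The parameters $p,p^*,\theta$ below are those of [9], and all parameters concern steps before $\tau$.

- Before recovery, each test raises an alarm with probability at least $p>0$, given the past.
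- Given that past and the occurrence of the alarm, a switch follows with probability at least $p^*>0$.
- Let $E_\beta$ be the event that the recovered model is predictive at age $\beta$ and an alarm is raised at that step. The false positive rate $\theta$ bounds $\mathbb P(E_\beta)$.
- Given $E_\beta$, that alarm leads to a switch before $\tau$ with probability $q_\beta$. We set $q_\beta=0$ if $\mathbb P(E_\beta)=0$, and $Q=\sum_{\beta\ge1}q_\beta$.

Fix $\epsilon_1,\epsilon_2\in(0,1)$ and define
$$\ell(k)=kr+\frac2p\Big(\ln\frac1{\epsilon_1}+k\ln2\Big),\qquad \bar k=\frac1{p^*}+\sqrt{\frac{1-\epsilon_2}{\epsilon_2}\cdot\frac{1-p^*}{(p^*)^2}}.$$

Besides (1), the hypotheses of [9] are as follows. The losses are convex with $L$-Lipschitz gradients, the empirical risks are $\mu$-strongly convex, $L/\mu$ is bounded, and $m>L/(\mu r)$. The learner is STRSAGA with $2m$ iterations per step. There is also a *bias condition*: a model's expected sub-optimality on a suffix of its i.i.d. training sample is at most $b$ times that on a random subsample of equal size.

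**Claim** ([9, Lemma 5]). *Under these hypotheses, let $\epsilon_3>br\theta$. With probability at least $1-\epsilon_1-\epsilon_2-\epsilon_3$, the predictive model in the stable state is $7/4^{1-\alpha}$-risk-competitive at any time $t$ before the next drift with*
$$t\ge t_d+\ell(\bar k)+\max\Big\{\ell(\bar k),\ 2r\ln\frac{2(br\theta)^2}{\epsilon_3-br\theta}\Big\}.$$

The proof in [9] passes through the estimate
$$q_\beta\le be^{-\beta/r}. \tag{3}$$
Our Theorem 1 uses only (1), (2) and the four parameters above.

### 5.1 Stationary Environment

We first bound the probability that the recovered model is ever lost.

**Lemma 1.** *The recovered model is replaced before $\tau$ with probability at most $\theta Q$. Always $Q\le\tau-t_d$, and (3) implies $Q\le br$.*

The proof (Appendix A.1) is a union bound over ages. The Claim already allows a failure probability $\epsilon_3>br\theta$. Under (3), this allowance covers the whole life of the recovered model, so no later model needs to be considered.

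Next we bound the cost of a late birth.

**Lemma 2.** *Let $t_d\le s<t<\tau$ and $x=(s-t_d)/(t-t_d)$. Then*
$$\Phi(s,t)\le\Big(1+\frac x2+o(1)\Big)(1-x)^{-\alpha}H(n_{t_d,t}),$$
*where $o(1)$ is the term in (2).*

The proof (Appendix A.1) uses the fact that a model is independent of the points it missed.

### 5.2 In Presence of Abrupt Drifts

Let $k$ be the least positive integer with $(1-p^*)^k\le\epsilon_2$, and put $l=\ell(k)$. Let $K$ count the alarms in steps $t_d,\dots,\sigma$.

**Lemma 3.** *With probability at least $1-\epsilon_1-\epsilon_2$, we have $K\le k$ and $\sigma-t_d<\ell(K)\le l$.*

The proof (Appendix A.2) applies Markov's inequality once. It needs no independence between tests, and it covers a drift that occurs during a reactive state.

**Theorem 1.** *With probability at least $1-\epsilon_1-\epsilon_2-\theta Q$, simultaneously for all $t_d+2l\le t<\tau$, the predictive model is $c_t$-risk-competitive with Aware, where*
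$$c_t=\frac{1+x_t/2}{(1-x_t)^{\alpha}}\le\frac54\,2^\alpha,\qquad x_t=\frac{l}{t-t_d}.$$

*Proof.* Let $G$ be the event that the conclusion of Lemma 3 holds and the recovered model is not replaced before $\tau$. By Lemmas 1 and 3, $G$ has the stated probability. On $G$ the recovered model is predictive from step $\sigma+r<t_d+2l$ onward, so $t_e=\sigma$ for every $t$ in the range. Apply Lemma 2, whose coefficient increases with $x$, using $x\le x_t\le\frac12$. ∎

In particular, $c_t\to1$ along a long stationary period. The proof also works with $\ell(K)$ in place of $l$, which covers the reading of [9] in which $k$ is the actual number of alarms.

**Corollary 1.**

*(a) If $Q\le br$, and in particular if (3) holds, then the conclusion of the Claim holds. It holds with ratio $\frac54 2^\alpha<7/4^{1-\alpha}$, simultaneously for all $t\ge t_d+2\ell(\bar k)$ before the next drift.*

*(b) With no condition on $Q$, and for any $\epsilon_3>0$, the same holds for those of these times that satisfy $t<t_d+\epsilon_3/\theta$.*

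DriftSurf selects a model using that model's first $r$ batches, and Definition 1 does not account for this dependence. The following supplement does.

**Corollary 2.** *Let $t_d+2l\le t<\tau$ and $n=n_{t_d,t}$, and let $w$ be the actual predictive model at time $t$. Then*
$$\mathbb E\big[\mathrm{SUBOPT}_{S_{t_d,t}}(w)\,\mathbf 1_G\big]\le\Gamma\,2^\alpha(1+o(1))H(n)+\frac{4lmH(m)}{n}$$
*with $\Gamma=1/(pp^*)$. If (2) also holds conditionally on the first $r$ steps of training, one may take $\Gamma=1$. The last term is $o(H(n))$ as $t\to\infty$ when $\alpha<1$, and can be omitted when $\alpha=1$.*

Both corollaries are proved in Appendix A.2.

## 6 A Counterexample

Corollary 1(a) adds the condition $Q\le br$. The next result shows that this condition cannot simply be deleted, either for STRSAGA or for a learner with no optimization error.

**Theorem 2.** *Fix $m,r$ with $mr\ge2$, and fix $\theta\in(0,1)$. Let the base learner be exact empirical risk minimization (ERM), or STRSAGA as specified in Appendix B. There are thresholds $\delta,\delta'$ and a stream with a single drift such that:*

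- *(1) holds with $\alpha=\frac12$, the losses have $L=\mu=1$, and the bias condition holds with $b=2$;*
- *$p,p^*>0$, and every test raises an alarm with probability at most $\theta$, given the past;*
- *for every constant $c$, as $t\to\infty$, the predictive model $w$ satisfies*
$$\mathbb P\big(\Phi(t_e,t)\le cH(n_{t_d,t})\big)\to0\quad\text{and}\quad \mathbb P\big(\mathrm{SUBOPT}_{S_{t_d,t}}(w)\le cH(n_{t_d,t})\big)\to0.$$

Taking $\epsilon_1=\epsilon_2=\epsilon_3=0.1$ and $\theta<1/(20r)$ refutes the Claim under either reading of its expectation. ERM satisfies (2), so the failure persists when that guarantee is granted.

In the proof (Appendix B), one fixed pattern of $2r$ batches forces a switch at any age. The pattern recurs at a constant rate, so the predictive model stays young while $H(n_{t_d,t})\to0$.

The faulty step in [9] is in the derivation of (3), in Lemma 10 there. A contraction rate for the risk on the set being trained on is applied to the risk on a subsample of $mr$ points. Training on the full sample does not drive the sub-optimality on such a subsample to zero.

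## 7 Conclusion

When false switches have small total probability, the risk-competitiveness of DriftSurf follows from three facts about one model: it is born early, it survives, and it misses few points. This gives a better ratio than [9] by a shorter argument. The hypotheses of [9] do not ensure survival, so an unbounded horizon requires a further condition, such as $Q\le br$.

## References

[1] S. H. Bach and M. A. Maloof. Paired learners for concept drift. In *ICDM*, pages 23–32, 2008.

[2] L. Bottou and O. Bousquet. The tradeoffs of large scale learning. In *NIPS*, pages 161–168, 2007.

[3] H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: learning with adaptive sample sizes. In *ICML*, pages 1463–1471, 2016.

[4] J. Gama, I. Žliobaitė, A. Bifet, M. Pechenizkiy, and A. Bouchachia. A survey on concept drift adaptation. *ACM Comput. Surv.*, 46(4):44, 2014.

[5] Y.-H. Huang and V. V. Veeravalli. High probability latency sequential change detection over an unknown finite horizon. arXiv:2408.05817, 2024.

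[6] S. Janson. Tail bounds for sums of geometric and exponential variables. *Statistics & Probability Letters*, 135:1–6, 2018.

[7] E. Jothimurugesan, A. Tahmasbi, P. B. Gibbons, and S. Tirthapura. Variance-reduced stochastic gradient descent on streaming data. In *NeurIPS*, pages 9906–9915, 2018.

[8] T. Liu, D. Prinster, and F. Orabona. Monitoring for shifts at unknown times: parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.

[9] A. Tahmasbi, E. Jothimurugesan, S. Tirthapura, and P. B. Gibbons. DriftSurf: a risk-competitive learning algorithm under concept drift. arXiv:2003.06508, 2020.

[10] A. Tahmasbi, E. Jothimurugesan, S. Tirthapura, and P. B. Gibbons. DriftSurf: stable-state / reactive-state learning under concept drift. In *ICML*, PMLR 139, pages 10054–10064, 2021.

[11] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Proofs from the Analysis of DriftSurf

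### A.1 In a Stationary Environment

*Proof of Lemma 1.* A replacement must come from an alarm at some age, so its probability is at most $\sum_\beta\mathbb P(E_\beta)q_\beta\le\theta Q$. We have $q_\beta\le1$, and $q_\beta=0$ for $\beta\ge\tau-t_d$, so $Q\le\tau-t_d$. Under (3), $Q\le b/(e^{1/r}-1)\le br$. ∎

*Proof of Lemma 2.* Write $S=S_{t_d,t}$, $U=S_{s,t}$ and $w=w_{s,t}$. The points of $S\setminus U$ are independent of $w$, so by (1),
$$\mathbb E R_S(w)=(1-x)\,\mathbb E R_U(w)+x\,\mathbb E R_I(w)\le\mathbb E R_U(w)+\tfrac x2H(|U|).$$
The function $R_S$ is the average of $R_{U'}$ over all subsamples $U'$ of size $|U|$, and each $U'$ has the law of $U$. The minimum of an average is at least the average of the minima, so $\mathbb E R_S^*\ge\mathbb E R_U^*$. Subtract, apply (2), and use $H(|U|)=(1-x)^{-\alpha}H(|S|)$. ∎

### A.2 In Presence of Abrupt Drifts

So that $\sigma$ is defined even when $\tau$ is finite, declare that from step $\tau$ onward every test raises an alarm and every reactive state ends in a switch. Nothing before $\tau$ changes, and the bounds $p,p^*$ now hold at all times. Each test before recovery leads to recovery with probability at least $pp^*$, so $\sigma<\infty$ almost surely.

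*Proof of Lemma 3.* Let $N$ count the silent tests in steps $t_d,\dots,\sigma$. A reactive state already in progress at $t_d$ has at most $r-1$ steps left, and each of the $K-1$ unsuccessful alarms takes $r$ steps. Hence
$$\sigma-t_d\le(r-1)+(K-1)r+N<Kr+N.$$
The event $K>k$ requires $k$ unsuccessful alarms in a row, so its probability is at most $(1-p^*)^k\le\epsilon_2$.

To bound $N$, start from $1$ and multiply by $e^{p/2}$ at each silent test and by $\frac12$ at each alarm, stopping at recovery. Each factor has conditional mean at most
$$(1-p)e^{p/2}+\tfrac p2\le\big(1-\tfrac p2\big)^2e^{p/2}+\tfrac p2\le1.$$
By Fatou's lemma, $\mathbb E[e^{pN/2}2^{-K}]\le1$. Markov's inequality now gives $N\le\frac2p(\ln\frac1{\epsilon_1}+K\ln2)$ with probability at least $1-\epsilon_1$. ∎

This completes the proof of Theorem 1. It remains to derive the corollaries.

*Proof of Corollary 1.* We check that $k\le\bar k$. If $p^*=1$, both equal $1$. Otherwise let $Y$ be geometric with parameter $p^*$. Cantelli's inequality, $\mathbb P(Y\ge\mathbb EY+\lambda)\le\operatorname{Var}Y/(\operatorname{Var}Y+\lambda^2)$ for $\lambda>0$, gives
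$$\mathbb P(Y\ge\bar k)\le\epsilon_2<(1-p^*)^{k-1}=\mathbb P(Y\ge k).$$
Thus $l\le\ell(\bar k)$. For (a), take $\tau$ to be the next drift time. For (b), take the smaller of that time and $t_d+\epsilon_3/\theta$. In both cases $\theta Q\le\epsilon_3$ by Lemma 1, and Theorem 1 applies. ∎

*Proof of Corollary 2.* Write $S=S_{t_d,t}$, $U=S_{\sigma,t}$ and $Y_s=\mathrm{SUBOPT}_{S_{s,t}}(w_{s,t})$. On $G$ we have $|U|\ge n/2$ and
$$\mathrm{SUBOPT}_S(w)\le Y_\sigma+2\sup_{\mathcal F}|R_S-R_U|,\qquad R_S-R_U=\frac m{|U|}\sum_{u=t_d}^{\sigma-1}(R_{X_u}-R_S).$$
Bound the sum termwise and extend it to the first $\lfloor l\rfloor$ batches. By (1), $\mathbb E\sup|R_{X_u}-R_S|\le H(m)$, which gives the term $4lmH(m)/n$.

If $\alpha=1$, then for each fixed model $v$, (1) bounds in $L^1$ all partial sums of the i.i.d. variables $f_x(v)-R_I(v)$. These variables must then vanish almost surely. By continuity, all points have the same loss function almost surely, and $R_S=R_U$.

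Next, $\mathbb E[Y_\sigma\mathbf 1_G]\le\sum_{t_d\le s<t_d+l}\mathbb E[Y_s\mathbf 1_{\sigma=s}]$. Let $B_s$ be the event that step $s$ is a test before recovery. It contains $\{\sigma=s\}$, is independent of $Y_s$, and satisfies $pp^*\,\mathbb P(B_s)\le\mathbb P(\sigma=s)$. By (2),
$$\mathbb E[Y_s\mathbf 1_{\sigma=s}]\le\Gamma\,\mathbb P(\sigma=s)(1+o(1))H(n/2)$$
with $\Gamma=1/(pp^*)$. The conditional form of (2) gives this with $\Gamma=1$, since $\{\sigma=s\}$ is decided by the end of step $s+r-1$. Sum over $s$. ∎

## B Details of the Counterexample

A point is a pair $(y,z)\in\{0,1\}^2$, with loss
$$f_{(y,z)}(w)=\tfrac12(w-y)^2+Zz,$$
where $Z$ is a constant chosen below. We call $y$ the label. The offset $Zz$ affects alarms, but not training, sub-optimality or the comparison that decides a switch.

We use STRSAGA as printed in [9, Algorithm 3], with $2m$ iterations per step. Odd iterations choose a uniformly random point among those already admitted, and are skipped if there is none. Even iterations admit and choose the next new point $x$, with stored gradient $a_x=0$. Let $A$ be the mean of the stored gradients and let $g=w-y$ be the gradient at the chosen point $x$. The update is
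$$w\leftarrow w-\eta(g-a_x+A),\qquad a_x\leftarrow g.$$

The Claim prescribes neither the step size nor the law of the initial point. We start at $0$ and take $\eta\in(0,\frac12)$ transcendental. Any other constant step size reduces to this case by rescaling the loss and the thresholds.

**Lemma 4.** *For both ERM and STRSAGA on these losses:*

*(i) the set $W_a$ of possible outputs at ages at most $a$ is finite;*

*(ii) the output is $0$ if and only if all training labels are $0$;*

*(iii) all outputs lie in an interval $[-M,M]$, with $M\ge4$ independent of $Z$ and of the data.*

*Proof.* ERM outputs the mean label, so all three statements are immediate for it. For STRSAGA, (i) holds because there are finitely many label sequences and sampling choices.

(ii) If all labels are $0$, every gradient vanishes. Otherwise, fix the labels and the sampling choices. Each iterate is a polynomial in $\eta$ with rational coefficients and zero constant term. At $\eta=0$ we have $g=-y$, and each stored gradient is $0$ or minus its own label. So $g-a_x+A\le0$ at $\eta=0$, and it is at most $-1$ when a label $1$ is admitted. The output therefore has a positive linear coefficient, and cannot vanish at a transcendental $\eta$.

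(iii) Let $n$ be the number of admitted points and put $v=w+\eta\sum_xa_x$. An iteration changes $v$ by $-\eta A=(w-v)/n$, so $v$ is a convex combination of iterates. As long as these lie in $[-M,M]$, it follows that $\eta|A|\le2M/n$.

Choose $M\ge4$ to bound the finitely many iterates possible while $n\le8/\eta^2$. Afterwards $\eta|A|\le\eta^2M/4$, and we proceed by induction. An admitting iteration produces
$$|w^+|\le(1-\eta)M+\eta+\eta^2M/4\le(1-\eta/2)M.$$
In the next iteration, $a_x=\phi-y$ for an earlier iterate $\phi$. Hence
$$|w^{++}|\le(1-\eta)(1-\eta/2)M+\eta M+\eta^2M/4=\big(1-\tfrac\eta2+\tfrac{3\eta^2}4\big)M\le M.\qquad∎$$

*Proof of Theorem 2.* Take
$$\mathcal F=[-M,M],\qquad\delta'=\tfrac12(M+1)^2,\qquad\delta=2\delta',\qquad Z=2m\delta.$$
Choose $\nu\in(0,1)$ outside the countable set $\bigcup_aW_a$, and any $t_d\ge3$. Before $t_d$ every point is $(1,0)$. From $t_d$ onward, $y$ and $z$ are independent Bernoulli variables with means $\nu$ and $\theta/m$. Bars denote sample means.

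**The hypotheses hold.** Clearly $L=\mu=1$ and $m>L/(\mu r)$. Since
$$R_S(w)-R_I(w)=(\tfrac12-w)(\bar y_S-\nu)+Z(\bar z_S-\theta/m),$$
(1) holds with $\alpha=\frac12$ and $h=M+1+Z$.

For the bias condition, note that $\mathrm{SUBOPT}_T(w)=\frac12(w-\bar y_T)^2$. Let $T$ be a suffix of the training sample $S$ and $T'$ a random subsample of equal size. Then $\bar y_{T'}-\bar y_S$ has the same law as $\bar y_T-\bar y_S$, and has mean zero given $S$ and $w$. Therefore
$$\mathbb E(w-\bar y_T)^2\le2\,\mathbb E(w-\bar y_S)^2+2\,\mathbb E(\bar y_T-\bar y_S)^2=2\,\mathbb E(w-\bar y_{T'})^2,$$
so $b=2$ is valid.

**Alarms and switches.** Call a batch *quiet* if all its points have $z=0$. On a quiet batch every model has risk in $[0,\delta']$, so no alarm is raised. Each test thus raises an alarm with probability at most $\theta$.

On any other batch the risk is at least $2\delta>\delta'+\delta$. A test on such a batch raises an alarm, provided the predictive model has already been tested on a quiet one.

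Suppose a reactive state contains only labels $0$, while the predictive model has seen a label $1$. Lemma 4(ii) gives $w'=0\ne w$, so a switch occurs. The initial model has been tested on quiet batches and has seen labels $1$. We may therefore take $p=1-(1-\theta/m)^m$ and $p^*=(1-\nu)^{mr}$.

**The predictive model stays young.** Consider $r$ batches consisting of $(1,0)$, followed by $r$ batches consisting of $(0,1)$. Any given block of $2r$ steps after the drift has this form with a fixed probability $\gamma>0$.

A reactive state in progress at the start of such a block ends within $r-1$ steps. The $r$-th step is thus a silent test on a quiet batch with labels $1$. The next step raises an alarm, and the block ends in a switch. Disjoint blocks are independent, so for $a=2rj$ and $t\ge t_d+a$,
$$\mathbb P(t-t_e>a)\le(1-\gamma)^j.$$

**Young models are not competitive.** Let $\Delta>0$ be the distance from $\nu$ to the finite set $W_a$. With probability tending to $1$, the mean label of $S_{t_d,t}$ is within $\Delta/2$ of $\nu$. Every element of $W_a$ then has sub-optimality at least $\Delta^2/8$ on $S_{t_d,t}$. Consequently, for large $t$, we also have $\Phi(s,t)\ge\Delta^2/16$ whenever $t-a\le s<t$.

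Since $H(n_{t_d,t})\to0$, both probabilities in the theorem have upper limit at most $(1-\gamma)^j$. Let $j\to\infty$. ∎

In this example the pattern occurs infinitely often, so the recovered model is replaced almost surely. Lemma 1 then gives $Q\ge1/\theta$, which contradicts (3) whenever $br\theta<1$.

The example also shows why we state (2) as a hypothesis. The last STRSAGA iteration of each step adds $\eta y$ to $w$ for a fresh label $y$. Whatever the initial point, the expected sub-optimality on $n$ points is therefore at least $\frac12(\eta-1/n)^2\nu(1-\nu)$. So (2) is not automatic for the printed algorithm with a constant step size. The ERM case of Theorem 2 is unaffected by this issue.
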